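# Blackwell Optimality by Slow Discounting: A Short Proof of the Characterization of Non-Degenerate MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boone and Tuynman proved that, at every order of optimality from gain to Blackwell, a consistent learner can certify an optimal policy of a communicating Markov decision process (MDP) in finite time exactly when the Bellman optimal policy is unique. We give a short, self-contained proof. Our learner solves the empirical MDP with a discount factor that tends to one logarithmically slowly. This rule is consistent for all orders at once, so no high order policy iteration and no perturbation theory of biases are needed. Necessity then follows from one identity, and sufficiency from the continuity of matrix inversion.

## 1 INTRODUCTION

Optimal policies can jump when a Markov decision process is perturbed, and a learner only ever sees a perturbed copy of its environment. Two states suffice to see the problem, as in the following example of Boone and Tuynman (2026). Transitions are deterministic, and the mean rewards depend on a small unknown $\theta$.

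| | stay | switch state |
|---|---|---|
| left state | $2$ | $0$ |
| right state | $2+\theta$ | $3$ |

The Blackwell optimal policy settles on the left if $\theta\le0$, and on the right if $\theta>0$. When $\theta=0$, a noisy estimate $\hat\theta$ keeps changing sign. The Blackwell optimal policy of the estimated model is then wrong infinitely often.

What if the estimated model is solved with a discount factor $\gamma<1$ instead?

Settling on the left is now optimal if $\hat\theta<1-\gamma$, and settling on the right is optimal if $\hat\theta>2(1-\gamma)/\gamma$. Discounting has moved the decision boundary away from the tie. If $1-\gamma$ vanishes much more slowly than the estimation error, the answer is eventually correct for every $\theta$, including $0$.

We show that this works in every communicating MDP and at every order. Discounting also tells us when the learner may stop, and we obtain a short proof of Boone and Tuynman's characterization.

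## 2 PRELIMINARIES

### 2.1 MDPs and Orders of Optimality

Fix a finite state space $\mathcal S$ and a finite set $\mathcal Z$ of state-action pairs. A **model** $M=(\nu,p)$ gives each pair $z$ a reward distribution $\nu(z)$ on $[0,1]$, with mean $r(z)$, and a distribution $p(z)$ for the next state. We write $\mathcal M$ for the class of **communicating** models, those in which any state can be reached from any other. Vectors carry the sup norm, matrices carry the maximal absolute row sum, and
$$d(M,M'):=\max\{\|r-r'\|,\|p-p'\|\}.$$

Let $\Pi$ be the finite set of deterministic stationary policies. A policy $\pi$ has a reward vector $r_\pi$ and a transition matrix $p_\pi$. Let $p_\pi^*$ be the Cesàro limit of the powers of $p_\pi$, and let $H_\pi:=(I-p_\pi+p^*_\pi)^{-1}-p^*_\pi$. The **gain**, **bias** and **higher order biases** of $\pi$ are
$$g^\pi=h^\pi_{-1}:=p^*_\pi r_\pi,\qquad h^\pi=h_0^\pi:=H_\pi r_\pi,\qquad h_n^\pi:=-H_\pi h^\pi_{n-1}\quad(n\ge1).$$
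They are linear in $r$, and $g^\pi+h^\pi=r_\pi+p_\pi h^\pi$.

Starting from $\Pi^*_{-2}:=\Pi$, the set $\Pi^*_n$ of **$n$-optimal** policies consists of those $\pi\in\Pi^*_{n-1}$ with $h_n^\pi\ge h_n^\sigma$ for all $\sigma\in\Pi^*_{n-1}$. The policies of $\Pi^*_\infty:=\bigcap_n\Pi^*_n$ are **Blackwell optimal**.

The **gaps** of $\pi$ are
$$\Delta^\pi_{-1}(s,a):=g^\pi(s)-p(s,a)g^\pi,\qquad \Delta^\pi_0(s,a):=g^\pi(s)+h^\pi(s)-r(s,a)-p(s,a)h^\pi .$$
The policy is **Bellman optimal** if $(\Delta^\pi_{-1},\Delta^\pi_0)$ is lexicographically nonnegative at every pair. In a communicating model, this is equivalent to
$$g^\pi\text{ is constant}\quad\text{and}\quad\Delta_0^\pi\ge0. \tag{1}$$
Indeed, if $\Delta^\pi_{-1}\ge0$, then no action leaves the set of states minimizing $g^\pi$, so that set is $\mathcal S$.

For $\gamma\in(0,1)$, let $v^\pi_\gamma:=(I-\gamma p_\pi)^{-1}r_\pi$ and $v^*_\gamma:=\max_\pi v_\gamma^\pi$, coordinatewise. A policy is **$\gamma$-optimal** if $v^\pi_\gamma=v^*_\gamma$. We use two textbook facts.

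**Fact A** (Puterman, 1994, §6.2). *A $\gamma$-optimal policy exists. A policy $\pi$ is $\gamma$-optimal if and only if $v^\pi_\gamma(s)\ge r(s,a)+\gamma p(s,a)v^\pi_\gamma$ for all pairs $(s,a)$.*

**Fact B** (Miller and Veinott, 1969; Puterman, 1994, Theorem 8.2.3). *Let $\rho:=(1-\gamma)/\gamma$. For $\gamma$ close enough to $1$, we have the convergent expansion $\gamma v_\gamma^\pi=\sum_{n\ge-1}\rho^nh_n^\pi$.*

These definitions and facts apply to every kernel, communicating or not, and to every reward vector in $\mathbb R^{\mathcal Z}$.

### 2.2 Identification with Fixed Confidence

An **identification algorithm** follows one trajectory of an unknown model. At time $t$, it uses the observed history to recommend a policy $\hat\pi_t$ and to choose an action, possibly at random. The reward and the next state are then drawn independently from $\nu$ and $p$.

Let $n\in\{-1,0,\dots,\infty\}$. The algorithm is **consistent** for $\Pi^*_n$ if $\mathbf P^M(\hat\pi_t\notin\Pi_n^*(M))\to0$ for all $M\in\mathcal M$. Together with a stopping time $\tau$, it is **$\delta$-probably correct** ($\delta$-PC) for $\Pi^*_n$ if
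$$\mathbf P^M\big(\tau<\infty,\ \hat\pi_\tau\notin\Pi^*_n(M)\big)\le\delta\qquad\text{for all }M\in\mathcal M .$$

### 2.3 Related Works

The theorem proved here is due to Boone and Tuynman (2026), after work of Boone and Gaujal (2023) on deterministic transitions. Theirs is the only proof we know of, and our comparisons refer to its arXiv version. We keep its division into consistency, necessity and sufficiency, and we borrow three of its ideas:

- exploring uniformly, and stopping when a confidence ball fits in a region where one policy is optimal;
- isolating a policy by mixing the kernel with the uniform distribution and compensating in the rewards;
- using that, for a fixed kernel, Bellman optimality is a closed condition on the rewards.

Unique Bellman optimal policies also appear in Gast et al. (2023), and their stability under perturbation is studied by Boone and Gaujal (2025).

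Discount factors close to one go back to Blackwell (1962), and Lemma 1 below is his argument with the order of vanishing recorded. The closest precedent for our learner is Le et al. (2024, Theorem 16), who learn *gain* optimal policies in the limit by solving discounted problems with increasing discount factor and accuracy. Our observation is that, when the error is smaller than every power of $1-\gamma$, this approach yields Blackwell optimality.

### 2.4 Contributions

Each of the three parts of the proof becomes shorter.

- **Consistency (Section 3).** The original builds a high order policy iteration with slack, proves its noiseless version correct, bounds the variations of biases of all orders, and couples the noisy and noiseless runs. We only compare $m^{-1/4}$ with a power of $\log m$.
- **Necessity (Section 4).** One perturbation handles every Bellman optimal policy. No reduction to unichain policies is needed.
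- **Sufficiency (Section 5).** We treat discounting as one more small perturbation of the kernel. A single open condition then replaces the deviation bounds on hitting times, gains, biases and gaps.

## 3 CONSISTENCY AND THE MAIN THEOREM

### 3.1 A Consistent Algorithm for All Orders

The key fact is that a policy which is not Blackwell optimal loses at least a fixed power of $1-\gamma$.

**Lemma 1.** *Fix any kernel $p$ and any $r\in\mathbb R^{\mathcal Z}$.*

1. *The set $\Pi^*_\infty$ is nonempty, and its elements are Bellman optimal.*
2. *There is an integer $k$ such that, for all $\gamma$ close enough to $1$, every $\sigma\notin\Pi^*_\infty$ satisfies $\|v^*_\gamma-v^\sigma_\gamma\|\ge(1-\gamma)^k$.*

*Proof.* Since $\Pi$ is finite, some $\pi$ is $\gamma$-optimal along a sequence $\gamma\to1$. For each policy $\sigma$ and state $s$, the series
$$\gamma\big(v^\pi_\gamma(s)-v^\sigma_\gamma(s)\big)=\sum_{n\ge-1}\rho^n\big(h_n^\pi(s)-h_n^\sigma(s)\big)$$
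is nonnegative along this sequence. So it is either zero or has a positive first nonzero coefficient. In particular, $\pi$ is $\gamma$-optimal for all $\gamma$ near $1$.

If $\pi,\sigma\in\Pi^*_{n-1}$, the coefficients of index less than $n$ vanish, so $h_n^\pi\ge h_n^\sigma$. By induction, $\pi\in\Pi^*_\infty$. Hence $\Pi^*_\infty$ consists of the policies $\sigma$ for which the series is zero at every state. For any other $\sigma$, some state has $v^*_\gamma(s)-v_\gamma^\sigma(s)\sim c(1-\gamma)^j$ with $c>0$. Taking $k$ larger than these finitely many exponents $j$ proves assertion 2.

Finally, every $\sigma\in\Pi^*_\infty$ is $\gamma$-optimal for $\gamma$ near $1$, so Facts A and B give
$$0\le v^\sigma_\gamma(s)-r(s,a)-\gamma p(s,a)v^\sigma_\gamma=\rho^{-1}\Delta^\sigma_{-1}(s,a)+\Delta_0^\sigma(s,a)+O(\rho).$$
Letting $\rho\to0$ shows that $\sigma$ is Bellman optimal. ∎

> **Algorithm 1 (Slow discounting).** Always play an action chosen uniformly at random. Let $T_m$ be the first time at which $m$ outcomes of every pair have been observed. Recommend a fixed policy before $T_1$. At time $T_m$:
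>
> 1. Form the empirical model $\hat M_m$ from the first $m$ outcomes of each pair.
> 2. Set $\gamma_m:=1-1/\log(m+2)$.
> 3. Compute a $\gamma_m$-optimal policy $\pi_m$ of $\hat M_m$, breaking ties in a fixed order, and recommend it for $T_m\le t<T_{m+1}$.

The analysis uses two routine estimates, both proved in Appendix A. First, for $M\in\mathcal M$, all the $T_m$ are almost surely finite, and the events $G_m:=\{d(M,\hat M_m)\le m^{-1/4}\}$ satisfy
$$\mathbf P^M(G_m^c)\le\xi_m:=2|\mathcal Z|(|\mathcal S|+1)\,e^{-2\sqrt m/|\mathcal S|^2}. \tag{2}$$
As $\sum_m\xi_m<\infty$, almost surely $G_m$ holds for all large $m$. Second, for any two models and any policy $\sigma$,
$$\|v^\sigma_\gamma(M)-v^\sigma_\gamma(M')\|\le d(M,M')/(1-\gamma)^2. \tag{3}$$

**Theorem 1.** *Algorithm 1 is consistent for $\Pi^*_n$, for every $n\in\{-1,0,\dots,\infty\}$. More precisely, for every $M\in\mathcal M$, almost surely $\pi_m\in\Pi^*_\infty(M)$ for all large $m$.*

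*Proof.* The policy $\pi_m$ is $\gamma_m$-optimal in $\hat M_m$. On $G_m$, applying (3) to $\pi_m$ and to a $\gamma_m$-optimal policy of $M$ gives
$$\|v^*_{\gamma_m}(M)-v^{\pi_m}_{\gamma_m}(M)\|\le2m^{-1/4}\big(\log(m+2)\big)^2 .$$
Let $k$ be given by Lemma 1 for $M$. For large $m$, the right-hand side is smaller than $(\log(m+2))^{-k}=(1-\gamma_m)^k$, which forces $\pi_m\in\Pi^*_\infty(M)$. Thus almost surely $\hat\pi_t\in\Pi^*_\infty(M)\subseteq\Pi^*_n(M)$ for all large $t$, and the error probability tends to $0$. ∎

### 3.2 Models on Which a Learner Can Stop

**Definition** (Boone and Tuynman, 2026). A model $M\in\mathcal M$ is **non-degenerate** for $\Pi^*_n$ if some consistent algorithm admits, for each $\delta>0$, a stopping time $\tau_\delta$ that makes it $\delta$-PC and satisfies $\mathbf P^M(\tau_\delta<\infty)=1$.

Consistency and correctness are required on all of $\mathcal M$, whereas stopping is required only in $M$.

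> **Theorem 2** (Boone and Tuynman, 2026). *For every $n\in\{-1,0,\dots,\infty\}$, the models of $\mathcal M$ that are non-degenerate for $\Pi_n^*$ are exactly those with a unique Bellman optimal policy.*

In particular, the non-degenerate models are the same at all orders. By Lemma 1, every model has at least one Bellman optimal policy. Section 4 treats models with several, and Section 5 treats models with exactly one.

## 4 MODELS WITH SEVERAL BELLMAN OPTIMAL POLICIES

### 4.1 Isolating a Bellman Optimal Policy

We perturb by mixing distributions. This keeps rewards in $[0,1]$ and lets us compare the laws of trajectories directly.

**Lemma 2.** *Let $\sigma$ be Bellman optimal in $M\in\mathcal M$, and let $\lambda\in(0,1)$. There is $M'=(\nu',p')\in\mathcal M$ such that $\Pi^*_{-1}(M')=\{\sigma\}$ and, as measures, $\nu'(z)\ge\lambda\nu(z)$ and $p'(z)\ge\lambda p(z)$ for all $z$.*

*Proof.* Let $g$ be the constant gain of $\sigma$, let $h:=h^\sigma-\min h^\sigma$, and let $C:=1+\max h$. Define the bonus
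$$b(s,a):=p(s,a)h+\mathbb 1\{a=\sigma(s)\}\in[0,C].$$
With $u$ the uniform distribution on $\mathcal S$, set
$$p'(z):=(1-\varepsilon)p(z)+\varepsilon u,\qquad \nu'(z):=\frac{\nu(z)+\varepsilon C\,\mathrm{Bernoulli}(b(z)/C)}{1+\varepsilon C}.$$
Both inequalities between measures hold for small $\varepsilon>0$. All entries of $p'$ are positive, so $M'\in\mathcal M$. Since $(1+\varepsilon C)r'=r+\varepsilon b$, we have
$$(1+\varepsilon C)\,r'(s,a)+p'(s,a)h-h(s)=g+\varepsilon(1+uh)-\ell(s,a), \tag{4}$$
where $\ell(s,a):=\Delta_0^\sigma(s,a)+\varepsilon\mathbb 1\{a\ne\sigma(s)\}$ and the gap is that of $M$. The loss $\ell(s,a)$ is zero if $a=\sigma(s)$, and by (1) it is positive otherwise.

In $M'$, each policy $\pi$ has a unique stationary distribution $\mu$, which has full support. Take $a=\pi(s)$ in (4) and average against $\mu$. The terms in $h$ on the left cancel, leaving
$$(1+\varepsilon C)\,g^\pi(M')=g+\varepsilon(1+uh)-\sum_s\mu(s)\,\ell(s,\pi(s)).$$
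The last sum is zero for $\pi=\sigma$ and positive for every other $\pi$. ∎

### 4.2 Correct Algorithms Rarely Stop

**Proposition 1.** *If $M\in\mathcal M$ has two distinct Bellman optimal policies, then every algorithm that is $\delta$-PC for $\Pi^*_n$ satisfies $\mathbf P^M(\tau<\infty)\le2\delta$.*

*Proof.* Let $\sigma$ be Bellman optimal, and take $M'$ from Lemma 2, so that $\Pi^*_n(M')\subseteq\{\sigma\}$. The event $E:=\{\tau\le t,\ \hat\pi_\tau\ne\sigma\}$ is an error in $M'$. It depends on at most $t$ rewards and $t$ transitions. The conditional law of each in $M'$ is at least $\lambda$ times its conditional law in $M$, and actions follow the same rule in both models. Therefore
$$\lambda^{2t}\,\mathbf P^M(E)\le\mathbf P^{M'}(E)\le\delta .$$
Letting $\lambda\to1$ and then $t\to\infty$ gives $\mathbf P^M(\tau<\infty,\ \hat\pi_\tau\ne\sigma)\le\delta$. Any output differs from at least one of the two Bellman optimal policies, so a union bound concludes. ∎

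Taking $\delta<1/2$ shows that such a model is degenerate. This is one direction of Theorem 2.

## 5 MODELS WITH ONE BELLMAN OPTIMAL POLICY

### 5.1 An Open Condition for Blackwell Optimality

Fix a state $s_0$. For a policy $\pi$, a vector $r\in\mathbb R^{\mathcal Z}$ and a matrix $q\in\mathbb R^{\mathcal Z\times\mathcal S}$, not necessarily stochastic, consider the linear system in $x\in\mathbb R^{\mathcal S}$
$$x(s_0)\mathbf 1+x-q_\pi x=r_\pi . \tag{5}$$
Call $\pi$ **strict** at $(r,q)$ if this system is invertible and its solution satisfies
$$D(s,a):=x(s_0)+x(s)-r(s,a)-q(s,a)x>0\qquad\text{whenever }a\ne\pi(s).$$
Equation (5) itself says that $D(s,\pi(s))=0$. Since matrix inversion is continuous, *the set of $(r,q)$ at which $\pi$ is strict is open*.

**Lemma 3.** *If $\pi$ is the only Bellman optimal policy of $M\in\mathcal M$, then $\pi$ is strict at $(r,p)$.*

*Proof.* Keep $p$ fixed, and let $K_\sigma\subseteq\mathbb R^{\mathcal Z}$ be the set of reward vectors for which $\sigma$ is Bellman optimal. These finitely many sets are closed, by (1) and linearity, and they cover $\mathbb R^{\mathcal Z}$ by Lemma 1. As $r$ belongs only to $K_\pi$, it lies in the interior of $K_\pi$. So $\pi$ still satisfies (1) after any small change of the rewards. We use two such changes.

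First, add $\varepsilon>0$ to the rewards of the pairs that $\pi$ does not play. This leaves $g^\pi$ and $h^\pi$ unchanged and lowers $\Delta^\pi_0$ by $\varepsilon$ at these pairs. Hence $\Delta_0^\pi(s,a)>0$ in $M$ whenever $a\ne\pi(s)$.

Second, suppose that $y(s_0)\mathbf 1+y-p_\pi y=0$. Averaging against a stationary distribution of $p_\pi$ gives $y(s_0)=0$, and so $p_\pi y=y$. Adding $\varepsilon y(s)$ to each $r(s,a)$ then adds $\varepsilon p^*_\pi y=\varepsilon y$ to $g^\pi$. The gain must stay constant, so $y$ is constant, and $y=0$. Thus (5) is invertible at $q=p$.

Its solution is $x=h^\pi+(g^\pi(s_0)-h^\pi(s_0))\mathbf 1$, for which $D=\Delta_0^\pi$. So $\pi$ is strict. ∎

**Lemma 4.** *If $M$ is a model and $\pi$ is strict at $(r,p)$, then $\pi\in\Pi^*_\infty(M)$.*

*Proof.* By openness, $\pi$ is strict at $(r,\gamma p)$ for all $\gamma$ near $1$. Take the corresponding $x$ and $D$, and put $v:=x+\frac{x(s_0)}{1-\gamma}\mathbf 1$. Then
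$$v(s)-r(s,a)-\gamma p(s,a)v=D(s,a)\ge0,$$
with equality for $a=\pi(s)$. Hence $v=v_\gamma^\pi$, and $\pi$ is $\gamma$-optimal by Fact A. As this holds for all $\gamma$ near $1$, assertion 2 of Lemma 1 gives $\pi\in\Pi^*_\infty(M)$. ∎

### 5.2 The Stopping Rule

For any model $M$, let $\beta^\pi(M)$ be the $d$-distance from $(r,p)$ to the closed set where $\pi$ is not strict. This function is continuous, and it is positive exactly where $\pi$ is strict.

Given $\delta>0$, choose $m_\delta$ with $\sum_{m\ge m_\delta}\xi_m\le\delta$. Let $\tau_\delta:=T_m$ for the first $m\ge m_\delta$ such that
$$m^{-1/4}<\beta^{\pi_m}(\hat M_m), \tag{6}$$
and let $\tau_\delta:=\infty$ if there is no such $m$.

**Proposition 2.** *With $\tau_\delta$, Algorithm 1 is $\delta$-PC for every $\Pi_n^*$. If $M\in\mathcal M$ has a unique Bellman optimal policy, then $\mathbf P^M(\tau_\delta<\infty)=1$.*

*Proof.* Let $M\in\mathcal M$. By (2), with probability at least $1-\delta$, all the events $G_m$ with $m\ge m_\delta$ hold. In that case, stopping at $T_m$ implies $d(M,\hat M_m)<\beta^{\pi_m}(\hat M_m)$. So $\pi_m$ is strict at $(r,p)$, and Lemma 4 gives $\pi_m\in\Pi^*_\infty(M)\subseteq\Pi^*_n(M)$.

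Now let $\pi$ be the only Bellman optimal policy of $M$. Lemma 1 gives $\Pi^*_\infty(M)=\{\pi\}$, so by Theorem 1, almost surely $\pi_m=\pi$ for all large $m$. Moreover, $\beta^\pi(\hat M_m)\to\beta^\pi(M)$ almost surely, and this limit is positive by Lemma 3. Hence (6) eventually holds. ∎

By Theorem 1 and Proposition 2, a model with a unique Bellman optimal policy is non-degenerate at every order. Together with Proposition 1, this proves Theorem 2. ∎

## 6 CONCLUSION

High order biases enter this proof only in Lemma 1, and the learner never estimates them. One algorithm and one stopping rule serve all orders. With the explicit threshold of Appendix B, each update costs one discounted planning problem and one matrix inversion.

The logarithmic schedule was chosen to keep the proof short, and it may need very many samples. We make no claim about optimal sample complexity.

## A ROUTINE ESTIMATES OF SECTION 3

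**Proof of (2).** Under uniform play in a communicating model, the successive pairs form a finite irreducible Markov chain. So every $T_m$ is almost surely finite. Realize the process by drawing in advance an i.i.d. sequence of outcomes for each pair, and revealing its $i$-th term at the $i$-th visit. Each of the $|\mathcal Z|(|\mathcal S|+1)$ empirical mean rewards and transition probabilities of $\hat M_m$ is then an average of $m$ i.i.d. variables in $[0,1]$. By Hoeffding's (1963) inequality, such an average is more than $\eta$ away from its mean with probability at most $2e^{-2m\eta^2}$. Take $\eta=m^{-1/4}/|\mathcal S|$ and use a union bound. ∎

**Proof of (3).** This is a form of the simulation lemma of Kearns and Singh (2002). Writing $v$ and $v'$ for the two value vectors, we have
$$v-v'=(I-\gamma p_\sigma)^{-1}\big[r_\sigma-r'_\sigma+\gamma(p_\sigma-p'_\sigma)v'\big].$$
Both $\|(I-\gamma p_\sigma)^{-1}\|$ and $\|v'\|$ are at most $1/(1-\gamma)$. The bracket therefore has norm at most $d(M,M')/(1-\gamma)$, and (3) follows. ∎

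## B AN EXPLICIT THRESHOLD FOR SECTION 5

This appendix is not needed for Theorem 2. It makes the test (6) easy to compute.

Let $M$ be a model such that $\pi$ is strict at $(r,p)$. Let $L$ be the matrix of (5) at $q=p$, and let $\kappa:=\|L^{-1}\|$. Let $D_{\min}$ be the minimum of $1$ and of the $D(s,a)$ with $a\ne\pi(s)$. Set
$$\tilde\beta^\pi(M):=\frac{D_{\min}}{14\kappa^2},$$
and set $\tilde\beta^\pi(M):=0$ where $\pi$ is not strict.

**Lemma B.1.** *If $d(M,M')<\tilde\beta^\pi(M)$, then $\pi$ is strict at $(r',p')$.*

*Proof.* Let $\eta:=d(M,M')$, and use primes for the quantities of $M'$. We have $\|x\|\le\kappa$, and $\kappa\ge1$ because $L\mathbf 1=\mathbf 1$. Since $\|L'-L\|\le\eta\le1/(2\kappa)$, the Neumann series shows that $L'$ is invertible with $\|L'^{-1}\|\le2\kappa$.

Put $e:=r'-r+(p'-p)x$ and $y:=x'-x$. Then $\|e\|\le2\kappa\eta$ and $L'y=e_\pi$, so $\|y\|\le4\kappa^2\eta$. At every pair,
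$$|D'(s,a)-D(s,a)|=|y(s_0)+y(s)-p'(s,a)y-e(s,a)|\le14\kappa^2\eta<D_{\min}.$$
Hence $D'(s,a)>0$ whenever $a\ne\pi(s)$. ∎

The function $\tilde\beta^\pi$ is positive and continuous on the open set where $\pi$ is strict. By Lemma B.1, the proof of Proposition 2 therefore holds unchanged with $\tilde\beta$ in place of $\beta$.
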